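\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}[section]

\DeclareMathOperator{\Lop}{L}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
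\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\hD}{\widehat{D}}

\begin{document}

\title{Almost Global Vector Fields for Following Closed Paths on Lie Groups, and When They Can Be Singularity-Free}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A guiding vector field steers a robot to a curve and along it using only the current configuration. For fully actuated systems on Lie groups, Bartelt, Pimenta, Yao and Gon\c{c}alves built such a field from a distance function. They proved that trajectories approach either the curve or a singular set, which can be left by additional maneuvers. We strengthen this result for closed embedded curves of class $C^2$ on any connected matrix Lie group, and we allow underactuation. A feasible curve can be exponentially stabilized by locally Lipschitz feedback if and only if the input directions, transported along it, span the Lie algebra. Under this condition, which full actuation guarantees, one bounded $C^1$ static feedback attracts almost every initial state. It has any prescribed local rate, and its mean settling time over a given compact set is arbitrarily close to the open-loop minimum. If the group has dimension at least three and there are at least three inputs, this feedback can have unit norm everywhere. It then has no singular points, although it uses no virtual coordinate or switching. With two inputs, in dimension at least three, a winding number is the only obstruction to unit norm. The field is in closed form only near the curve.
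\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{erial} vehicles, underwater robots and manipulators are often asked to repeat a closed motion in position and orientation, with no schedule attached to it. Their configurations lie on Lie groups such as $\mathrm{SO}(3)$ and $\mathrm{SE}(3)$, and the task is one of \emph{path following}. A guiding vector field solves it by assigning a velocity command to each configuration. Ideally, that command is defined everywhere, varies smoothly, never stops the robot, and uses only the available actuators.

In Euclidean space, guiding fields were built from implicit descriptions of the curve in \cite{goncalves} and from parametric ones in \cite{rezende}. Bartelt \emph{et al.} \cite{bartelt} carried the parametric construction to fully actuated systems on connected matrix Lie groups. Given a distance with three structural properties, their main theorem says that the state converges to the curve $\cC$ or to a set $\mathcal P$ on which the field is undefined. A policy of small maneuvers allows the state to leave $\mathcal P$. The initial states that reach $\mathcal P$ can have positive measure (Remark~\ref{rem:ellipse}). Underactuated systems, and distances for more general groups, are left open in \cite{bartelt}.

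Other works treat singular sets in different ways. Yao \emph{et al.} \cite{yaoSF} remove singular points and obtain global convergence by adding a virtual coordinate, so that the controller is dynamic; see \cite{xiao,vangool} for recent developments. Without such a coordinate, topology rules out global asymptotic stability of a closed curve on most manifolds \cite{wilson,yaoTop}. Bakker \emph{et al.} \cite{bakker} use a closest-point field on manifolds and Lie groups, with a tie-breaking rule where the projection is ambiguous. Akhtar \cite{akhtar} obtains smooth feedback and local exponential stability for arbitrary smooth embedded closed curves on $\mathrm{SO}(3)$, with second-order dynamics. Local results for a unicycle on a surface appear in \cite{unicycle}. For nonholonomic systems whose target is a \emph{point}, almost global and discontinuous stabilizers were studied in \cite{rifford,rt}.

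We show that the topological obstruction to global convergence usually forces neither a discontinuity nor an equilibrium. For closed embedded feasible curves of class $C^2$, on connected matrix Lie groups of dimension at least two, our contributions are the following (Theorem~\ref{thm:main}). (1)~A spanning condition is necessary and sufficient for local exponential path following by locally Lipschitz feedback, with any number of inputs. (2)~The same condition gives a single $C^1$ static feedback under which almost every trajectory converges, with any prescribed local rate and nearly minimal mean settling time over a given compact set. (3)~In dimension at least three, we determine exactly when this feedback can have unit norm everywhere. In particular, it can for every such curve under full actuation. To our knowledge, static singularity-free fields with almost global convergence to an arbitrary closed curve were not available even in that case.

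Several ingredients are borrowed. The spanning condition is controllability of the linearization, and related conditions are used for trajectory tracking in \cite{silveira,araujo}. Our local feedback uses the exponentially weighted Gramian of rapid stabilization \cite{komornik}. Thus contribution (1) is an adaptation of standard ideas, and the novelty lies in (2) and (3). Almost global convergence follows from Rantzer's density method \cite{rantzer}. Adding up thin tubes that all point into a given field of half-spaces is an idea from Sullivan's theory of cycles \cite{sullivan}; see also \cite{kazez}. The link between the $L^1$ norm of a flux and mean path length is known in optimal transport \cite{santambrogio}, and prescribed divergence under nonholonomic constraints was studied in \cite{khesin}. The main new step is Proposition~\ref{prop:guide}. It produces continuous half-spaces of inputs that lose almost nothing in travel time.

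These gains have a price. We assume a $C^2$ curve, whereas \cite{bartelt} is stated for differentiable ones. Our field is not in closed form away from the curve, and the distance to the curve need not decrease monotonically there.

Section~\ref{sec:prelim} fixes notation and reviews \cite{bartelt}. Section~\ref{sec:vf} builds the field and proves the main theorem. Section~\ref{sec:examples} applies it to underactuated vehicles, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical notation}
Throughout, $G$ is a connected matrix Lie group of dimension $m\ge2$, with identity $\bI$, Lie algebra $\fg$ and left Haar measure $\mu$. We write $\Ad_{\bH}\bA=\bH\bA\bH^{-1}$. The $r\le m$ inputs act through an injective linear map $\cS:\R^r\to\fg$, and the system is
\begin{equation}\label{eq:sys}
\dot\bH=\cS(\bxi)\bH,\qquad \bxi\in\R^r .
\end{equation}
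It is \emph{fully actuated} if $r=m$. We fix an inner product on $\fg$ for which $\cS$ is an isometry, and identify $\fg$ with $\R^m$ through an orthonormal basis. The distance of the associated right-invariant Riemannian metric, which is complete, is denoted by $\dist$. The unit sphere of $\R^r$ is $\Sph^{r-1}$, and $\mathbf e_i$ are the standard basis vectors.

\subsection{Review of the distance-based vector field}
The field of \cite{bartelt} is defined for $r=m$ and has the form $k_N\bxi_N+k_T\bxi_T$. Here $\bxi_N$ is the negative gradient of a distance to $\cC$, and $\bxi_T$ is the twist of the curve at the nearest point. The gains are continuous, and $k_T>0$. The distance is assumed left-invariant, chainable and locally linear. The set $\mathcal P$ consists of the states off $\cC$ where the nearest point is not unique or the distance is not differentiable. Although $\mathcal P$ is typically thin, the set of states that reach it need not be.

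\begin{remark}\label{rem:ellipse}
In the Euclidean plane, let $\cC$ be the ellipse $x^2/4+y^2=1$, run counterclockwise. Then $\mathcal P=\{(x,0):|x|<3/2\}$. For states close to $(3/2,0)$, all nearest points are close to $(2,0)$. There $\bxi_N$ is almost horizontal and $\bxi_T$ points almost straight up. So, for any admissible gains, the field is bounded near $(3/2,0)$ and its vertical component has a positive lower bound. Hence an open set of states just below $\mathcal P$ reaches $\mathcal P$ in finite time.
\end{remark}

\subsection{Lie groups and input directions}
As in \cite{bartelt}, the row vector $\Lop[f](\bH)$ of a $C^1$ function $f$ is defined by
\[
\Lop[f](\bH)\bv=\tfrac{d}{dt}f\bigl(\exp(t\cS(\bv))\bH\bigr)\big|_{t=0},\qquad \bv\in\R^r .
\]
Constant inputs generate left translations, which preserve $\mu$. Therefore, for $\bu:G\to\R^r$, the divergence of the field $\cS(\bu(\bH))\bH$ is $\dv\bu=\sum_i\Lop[u_i]\mathbf e_i$, and $\dv(f\bu)=\Lop[f]\bu+f\dv\bu$.

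\begin{definition}[Polygons and distances]
A \emph{segment} of direction $\bv\in\Sph^{r-1}$ and length $\ell>0$ is a curve $t\mapsto\exp(t\cS(\bv))\bH$, $t\in[0,\ell]$. A \emph{polygon} is a concatenation of finitely many segments, at least one. We let $\hD(\bX,\bY)$ be the infimum of the lengths of polygons from $\bX$ to $\bY$.
\end{definition}

Multiplying a polygon on the right by an element of $G$ preserves its directions and lengths. We call the result a \emph{translate}. We say that $\cS$ is \emph{bracket generating} if $\cS(\R^r)$ generates the Lie algebra $\fg$. This forces $r\ge2$. We use three classical facts.

\begin{enumerate}[label=\textbf{F\arabic*},leftmargin=*]
\item\label{F1} (Chow--Rashevskii \cite{montgomery,agrachev}.) If $\cS$ is bracket generating, then $\hD$ is a finite metric that induces the topology of $G$.
\item\label{F2} (Krener \cite{krener,agrachev}.) Let $\cS$ be bracket generating, let $\mathcal U\subset\Sph^{r-1}$ span $\R^r$, and let $\tau>0$. The endpoints of the polygons that start at $\bI$, have directions in $\mathcal U$ and are shorter than $\tau$ form a set with nonempty interior.
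\item\label{F3} (Borsuk \cite{hu}.) Let $Z\subset G$ be closed. If a continuous map from $Z$ to a sphere is homotopic to the restriction of a continuous map on $G$, then it extends continuously to $G$.
\end{enumerate}

In the bracket generating case, $\hD$ is right-invariant and dominates $\dist$, so its closed balls are compact. Approximating inputs by step functions and using \ref{F1} shows that $\hD(\bX,\bY)$ is the infimum of the transfer times from $\bX$ to $\bY$ over all measurable inputs with $\|\bxi\|\le1$.

\section{Vector Field in Matrix Lie Groups}\label{sec:vf}

\begin{problem}\label{prob}
Let $1\le k\le\infty$, and let $\cC$ be the image of a $C^{k+1}$ embedding $\bH_d:\R/s_0\Z\to G$ that is \emph{feasible}:
\[
\bH_d'(s)=\cS(\bxi_d(s))\bH_d(s),\qquad \|\bxi_d(s)\|=1 .
\]
Find a feedback $\bxi=\Psi(\bH)$ for \eqref{eq:sys} under which the state converges to $\cC$ from almost every initial condition, and moves along $\cC$ in the direction of increasing $s$.
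\end{problem}

When $r=m$, every embedded closed curve of class $C^{k+1}$ is feasible after reparametrization by arc length. We also regard $\bxi_d$ as a function on $\cC$. We set
\[
D(\bH)\triangleq\inf_{\bY\in\cC}\hD(\bH,\bY).
\]
This is the minimum time needed to reach $\cC$ with $\|\bxi\|\le1$.

\begin{definition}[Following with a rate]\label{def:rate}
A locally Lipschitz feedback $\Psi$, defined near $\cC$, \emph{follows $\cC$ with rate $\lambda>0$} if it is a positive multiple of $\bxi_d$ at each point of $\cC$, and there is $M$ such that
\[
\dist(\bH(t),\cC)\le Me^{-\lambda t}\dist(\bH(0),\cC)
\]
for all $t\ge0$ and all $\bH(0)$ close enough to $\cC$.
\end{definition}

\begin{definition}[Spanning curve]
Let $\bB(s)\bv\triangleq\Ad_{\bH_d(s)^{-1}}\cS(\bv)$, and let $\mathfrak w\subset\fg$ be the span of the images of all the $\bB(s)$. The curve is \emph{spanning} if $\mathfrak w=\fg$.
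\end{definition}

\begin{lemma}\label{lem:bracket}
If $\cC$ is spanning, then $\cS$ is bracket generating.
\end{lemma}
\begin{proof}
Let $\mathfrak h$ be the subalgebra generated by $\cS(\R^r)$, and put $\bA(s)=\bH_d(s)\bH_d(0)^{-1}$. The operator $\Ad_{\bA(s)}$ starts at the identity and solves a linear equation with coefficient $\mathrm{ad}_{\cS(\bxi_d(s))}$, which preserves $\mathfrak h$. Thus $\Ad_{\bA(s)}\mathfrak h=\mathfrak h$. It follows that $\mathfrak w\subset\Ad_{\bH_d(0)^{-1}}\mathfrak h$.
\end{proof}

Our field will be a state-dependent combination of a \emph{local} component $\bxi_L$, which acts near the curve, and a \emph{flux} component $\bxi_F$, which brings almost every state there. To prevent cancellation, both will be placed in the same half-space of $\R^r$ at each point.

\subsection{Local component}
Write $\bb(s)\triangleq\bB(s)\bxi_d(s)=\bH_d(s)^{-1}\bH_d'(s)$. This is a nonzero element of $\mathfrak w$.

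\begin{lemma}\label{lem:local}
Let $\cC$ be spanning and $\lambda>0$. There are $c_0>0$ and a $C^k$ function $V:G\to[0,\infty)$ such that $\{V\le c_0\}$ is a compact neighborhood of $\cC$, on which $V$ lies between two positive multiples of $\dist(\cdot,\cC)^2$. On a neighborhood of this set there is a $C^k$ feedback $\bxi_L$ with
\begin{equation}\label{eq:local}
\|\bxi_L\|=1,\qquad \bxi_L|_{\cC}=\bxi_d,\qquad \Lop[V]\bxi_L\le-2\lambda V .
\end{equation}
\end{lemma}
\begin{proof}
Since $\cC$ is spanning, the periodic matrix
\[
\bQ(s)=\int_s^\infty e^{-4\lambda(t-s)}\bB(t)\bB(t)^\top dt
\]
is positive definite. It satisfies $\bQ'=4\lambda\bQ-\bB\bB^\top$. Hence $\bP=\bQ^{-1}$ satisfies
\begin{equation}\label{eq:riccati}
\bP'=-4\lambda\bP+\bP\bB\bB^\top\bP .
\end{equation}
Consider the map $(s,\bz)\mapsto\bH_d(s)\exp(\bz)$ on the $C^k$ vector bundle defined by $\bb(s)^\top\bP(s)\bz=0$. On the zero section it is injective, and its differential is invertible because $\bb^\top\bP\bb>0$. It therefore gives $C^k$ coordinates $(s,\bz)$ near $\cC$, in which $\|\bz\|$ is comparable to $\dist(\cdot,\cC)$. Define
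\[
V=\bz^\top\bP(s)\bz,\qquad \bv=-\tfrac12\bB(s)^\top\bP(s)\bz,
\]
and let $\bu=\bxi_d(s)+\bv$.

Under the input $\bu$, the derivative $\dot s$ is a continuous function of the state, equal to $1$ on $\cC$. So $\dot s=1+o(1)$ uniformly as $\bz\to\mathbf0$. Differentiating $\exp(\bz)=\bH_d(s)^{-1}\bH$ gives
\[
\tfrac{d}{dt}\exp(\bz)=\bigl((1-\dot s)\bb+\bB\bv\bigr)\exp(\bz).
\]
The right-trivialized differential of $\exp$ at $\bz$ is the identity up to $O(\|\bz\|)$. Thus $\dot\bz=(1-\dot s)\bb+\bB\bv+o(\|\bz\|)$. Using $\bz^\top\bP\bb=0$ and \eqref{eq:riccati},
\begin{align*}
\dot V&=\bz^\top\bP'\bz+2\bz^\top\bP\bB\bv+o(\|\bz\|^2)\\
&=-4\lambda V+o(\|\bz\|^2).
\end{align*}
Since $\|\bu\|\to1$ as $\bz\to\mathbf0$, the feedback $\bxi_L=\bu/\|\bu\|$ satisfies \eqref{eq:local} near $\cC$. Finally, choose $c_0$ small and truncate $V$ smoothly above the level $2c_0$, so that it extends to $G$ by a constant.
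\end{proof}

The spanning condition cannot be weakened.

\begin{lemma}\label{lem:necessary}
If some feedback follows $\cC$ with a positive rate, then $\cC$ is spanning.
\end{lemma}
\begin{proof}
Suppose that $\Psi$ follows $\cC$ with rate $\lambda$, and that a unit vector $\bn\in\fg$ is orthogonal to $\mathfrak w$. Let $\bH_\eta(t)$ be the solution starting at $\bH_d(0)\exp(\eta\bn)$, with $\eta\ge0$ small. Then $\bH_0(t)\in\cC$ for all $t\ge0$.

Fix $t_1>0$. By Gronwall's inequality, $\bH_\eta=\bH_0\exp(\bz)$ on $[0,t_1]$, with $\bz=O(\eta)$. Moreover, $\frac{d}{dt}\exp(\bz)=\bw\exp(\bz)$, where
\[
\bw=\Ad_{\bH_0^{-1}}\cS\bigl(\Psi(\bH_\eta)-\Psi(\bH_0)\bigr)\in\mathfrak w
\]
and $\bw=O(\eta)$. Hence $\dot\bz=\bw+O(\eta^2)$, and $\bn^\top\bz(t_1)=\eta+O(\eta^2)$.

A point of $\cC$ nearest to $\bH_\eta(t_1)$ has the form $\bH_0(t_1)\exp(\mathbf y)$ with $\mathbf y=O(\eta)$. Since $\cC$ is an embedded $C^2$ curve and $\bb\in\mathfrak w$, we have $\bn^\top\mathbf y=O(\eta^2)$. By compactness of $\cC$, there are $a_1,a_2>0$, independent of $t_1$, such that for small $\eta$
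\[
\dist(\bH_\eta(t_1),\cC)\ge a_1\|\bz(t_1)-\mathbf y\|\ge a_1\eta-O(\eta^2)
\]
and $\dist(\bH_\eta(0),\cC)\le a_2\eta$. Letting $\eta\to0$ in Definition~\ref{def:rate} gives $a_1\le Ma_2e^{-\lambda t_1}$. This fails for large $t_1$.
\end{proof}

\subsection{Half-spaces of inputs}
We first identify the topological obstruction to a field without zeros.

\begin{definition}[Extendable curve]
The curve is \emph{extendable} if $\bxi_d:\cC\to\Sph^{r-1}$ has a continuous extension $G\to\Sph^{r-1}$.
\end{definition}

\begin{lemma}\label{lem:extend}
If $r\ge3$, then $\cC$ is extendable. If $r=2$, then $\cC$ is extendable if and only if some homomorphism $\pi_1(G)\to\Z$ sends the class of $\cC$ to the winding number of $\bxi_d$.
\end{lemma}
\begin{proof}
For $r\ge3$, the loop $\bxi_d$ is homotopic to a constant, and \ref{F3} applies. For $r=2$, an extension induces the required homomorphism. Conversely, every homomorphism $\pi_1(G)\to\Z$ is induced by a continuous map $G\to\Sph^1$ \cite[Prop.~1B.9]{hatcher}. If it takes the stated value on $\cC$, then the restriction of this map to $\cC$ is homotopic to $\bxi_d$, and \ref{F3} applies again.
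\end{proof}

\begin{definition}[Constrained polygons]
Let $\bbeta:G\to\R^r$ be continuous. A polygon is \emph{$\bbeta$-positive} if $\bbeta^\top\bv>0$ at every point of each of its closed segments, where $\bv$ is the direction of that segment. For a continuous $\bgamma:G\to\Sph^{r-1}$, a polygon is \emph{forward} if $\bgamma^\top\bv>1/3$ in the same sense, and \emph{tolerable} if $\bgamma^\top\bv>-1/3$.
\end{definition}

All three properties persist under small translations. Tolerable polygons can go essentially anywhere. We will make selected tolerable segments positive by tilting $\bgamma$ along them. This requires those segments to be disjoint. Forward polygons remain positive after any such tilt, so they can serve as connectors even where they cross other segments.

In the rest of this subsection, $\cS$ is bracket generating.

\begin{lemma}\label{lem:tolerable}
Let $\bgamma:G\to\Sph^{r-1}$ be continuous, and let $\hD(\bX,\bY)<\ell$. There are tolerable polygons that start at $\bX$, are shorter than $5\ell$, and end arbitrarily close to $\bY$.
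\end{lemma}
\begin{proof}
Take a polygon from $\bX$ to $\bY$ shorter than $\ell$. Subdivide it so that each segment has a neighborhood on which $\|\bgamma-\bg\|<1/12$, for a constant unit vector $\bg$ depending on the segment.

The direction $\bv$ of that segment can be written as $\sum_i a_i\bw_i$, with unit vectors $\bw_i$ and
\[
a_i>0,\qquad \textstyle\sum_i a_i\le5,\qquad \bg^\top\bw_i\ge-1/4 .
\]
This is clear if $\bg^\top\bv\ge0$. Otherwise $\bv=\bv^\perp-\alpha\bg$, with $\bv^\perp\perp\bg$ and $0<\alpha\le1$. Choose a unit vector $\bn\perp\bg$ and put $\bw_\pm=(-\bg\pm\sqrt{15}\,\bn)/4$. Then $\bv=\bv^\perp+2\alpha(\bw_++\bw_-)$ gives the decomposition.

If the segment has length $\tau$, replace it by $N$ repetitions of the segments with directions $\bw_i$ and lengths $a_i\tau/N$. Do this for all segments, and concatenate the results starting from $\bX$. By the Lie product formula, as $N\to\infty$ each replacement converges to the original segment, and so do its endpoints. For large $N$ it lies in the chosen neighborhood, where $\bgamma^\top\bw_i>-1/4-1/12=-1/3$.
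\end{proof}

Given $\bgamma$, let $\cR_\tau$ be the interior, in $G\times G$, of the set of pairs joined by a forward polygon shorter than $\tau$.

\begin{lemma}\label{lem:connect}
For all $\bX\in G$ and $\tau>0$, there are $\bX^+$ and $\bX^-$ with $(\bX,\bX^+)\in\cR_\tau$ and $(\bX^-,\bX)\in\cR_\tau$.
\end{lemma}
\begin{proof}
Decrease $\tau$ so that $\|\bgamma-\bgamma(\bX)\|<1/6$ on the $\hD$-ball of radius $2\tau$ about $\bX$. Apply \ref{F2} to $\mathcal U=\{\bv\in\Sph^{r-1}:\bgamma(\bX)^\top\bv>1/2\}$, and let $O$ be the resulting nonempty open set of endpoints.

Suppose that $\hD(\bX,\bY)<\tau$ and $\bY'\bY^{-1}\in O$. A translate of one of the polygons in \ref{F2} joins $\bY$ to $\bY'$. It stays in the ball, so it is forward. These pairs $(\bY,\bY')$ form an open set. For any $\bA\in O$, this set contains $(\bX,\bA\bX)$ and $(\bA^{-1}\bX,\bX)$.
\end{proof}

The next lemma is where the dimension of the group matters.

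\begin{lemma}\label{lem:separate}
Let $m\ge3$, let $\sigma$ be a segment, and let $Z$ be a finite union of compact $C^1$ arcs. Then $\sigma\bA$ is disjoint from $Z$ for a dense set of $\bA\in G$.
\end{lemma}
\begin{proof}
If $\sigma\bA$ meets an arc $\zeta$, then $\bA=\sigma(t)^{-1}\zeta(t')$ for some $t,t'$. The image of a rectangle under a $C^1$ map has measure zero when $m\ge3$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $m\ge3$ and $\delta>0$, and let $\bgamma:G\to\Sph^{r-1}$ be continuous. There is a continuous $\bbeta$ with $\|\bbeta-\bgamma\|\le1/3$ such that any $\bX,\bY\in G$ are joined by a $\bbeta$-positive polygon shorter than $6\bigl(\hD(\bX,\bY)+\delta\bigr)$.
\end{lemma}
\begin{proof}
Let $\Delta=\{(\bX,\bY):\hD(\bX,\bY)\le\delta\}$. A \emph{chain} for $(\bX,\bY)$ consists of tolerable segments $\sigma_1,\dots,\sigma_N$, where $\sigma_i$ runs from $\bX_i$ to $\bY_i$, and positive numbers $\tau_0,\dots,\tau_N$. With $\bY_0=\bX$ and $\bX_{N+1}=\bY$, we require
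\begin{gather*}
(\bY_i,\bX_{i+1})\in\cR_{\tau_i}\quad(0\le i\le N),\\
\textstyle\sum_i\tau_i+\sum_i\mathrm{length}(\sigma_i)<6\delta .
\end{gather*}

\textbf{Step 1: every pair in $\Delta$ has a chain.} Apply Lemma~\ref{lem:connect} with $\tau=\delta/20$ to get $\bX^+$ and $\bY^-$. Then $\hD(\bX^+,\bY^-)<1.1\delta$. By Lemma~\ref{lem:tolerable}, there is a tolerable polygon $\sigma_1,\dots,\sigma_N$ from $\bX^+$, shorter than $5.5\delta$, whose endpoint satisfies $(\bY_N,\bY)\in\cR_{\delta/20}$. Put $\tau_0=\tau_N=\delta/20$.

For $i=1,\dots,N-1$ in turn, choose $\tau_i<\delta/(10N)$ and $\bY_i^+$ with $(\bY_i,\bY_i^+)\in\cR_{\tau_i}$. Then translate all segments after $\sigma_i$ by $\bY_i^{-1}\bY_i^+$. This element tends to $\bI$ as $\tau_i\to0$. For small $\tau_i$, the segments therefore stay tolerable, and the condition at $\bY$ persists. The total is less than $5.7\delta$.

\textbf{Step 2: the segments can be made disjoint.} The conditions defining a chain are open. Each chain thus has a neighborhood $O$ of its pair and a neighborhood $O'$ of $\bI$ with the following property. It remains a chain for every pair in $O$ when its segments are translated, independently, by elements of $O'$.

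For $j=0,1,\dots$, the set
\[
\Delta_j=\{(\bX,\bY)\in\Delta:\ j\le\hD(\bI,\bX)\le j+1\}
\]
is compact. Cover it by finitely many of the sets $O$, coming from pairs in $\Delta_j$. List all segments of the selected chains in a sequence. By Lemma~\ref{lem:separate}, we can translate each in turn, within its set $O'$, so that it misses the earlier ones. A translated chain selected for $\Delta_j$ lies within $\hD$-distance $6\delta$ of a point $\bX$ with $\hD(\bI,\bX)\ge j$. Hence the resulting family of disjoint segments is locally finite.

\textbf{Step 3: tilting.} The union of these segments is closed. The map $\bw$ that assigns to each of its points the direction of the segment through it is continuous. By Tietze's theorem and radial projection, $\bw$ extends continuously to $G$ with $\|\bw\|\le1$. Set
\[
\bbeta=\bgamma+\tfrac13\bw .
\]
On a selected segment, $\bbeta^\top\bw=\bgamma^\top\bw+1/3>0$. Every forward polygon is $\bbeta$-positive as well. So each pair in $\Delta$ is joined by a $\bbeta$-positive polygon shorter than $6\delta$.

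For an arbitrary pair, let $n=\lfloor\hD(\bX,\bY)/\delta\rfloor+1$. Cut a polygon from $\bX$ to $\bY$ shorter than $n\delta$ into $n$ pieces of equal length, and apply the previous conclusion to the endpoints of each piece.
\end{proof}

The constant $6$ does not depend on $\bgamma$ or $\delta$. We may therefore first align $\bgamma$ with nearly optimal routes, and then pay this factor only on short gaps.

\begin{proposition}\label{prop:guide}
Let $m\ge3$, let $\cS$ be bracket generating, and let $\cC$ be extendable. For every compact $\cK\subset G$ and $\eta>0$, there is a continuous $\bbeta:G\to\R^r$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\bbeta^\top\bxi_d>0$ on $\cC$;
\item every $\bH\in G$ is joined to $\cC$ by a $\bbeta$-positive polygon, which is shorter than $D(\bH)+\eta$ if $\bH\in\cK$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume $\cK\ne\emptyset$. Let $\eta'=\eta/32$, and cover $\cK$ by finitely many open $\hD$-balls of radius $\eta'$, with centers $\bH_j$. Join each $\bH_j$ to $\cC$ by a polygon shorter than $D(\bH_j)+\eta'$. Subdivide these polygons so that all segments are embedded arcs. Let $N$ be the total number of segments, and put $\delta=\eta'/N$. By Lemma~\ref{lem:separate}, we can translate the segments so that they miss $\cC$ and each other, moving each endpoint by less than $\delta$ in the metric $\hD$.

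Let $Z$ be the union of $\cC$ and the translated segments. Define $\bgamma$ on $Z$ to be $\bxi_d$ on $\cC$, and the direction of the segment on each segment. The segments are contractible and $\Sph^{r-1}$ is path connected. So $\bgamma$ is homotopic to the restriction to $Z$ of a continuous extension of $\bxi_d$. By \ref{F3}, it extends to $\bgamma:G\to\Sph^{r-1}$.

Let $\bbeta$ be given by Lemma~\ref{lem:tilt} for this $\bgamma$ and $\delta$. Since $\bbeta^\top\bgamma\ge2/3$, statement (i) holds and the translated segments are $\bbeta$-positive. The same lemma joins every state to $\cC$.

Now let $\bH\in\cK$, with $\hD(\bH,\bH_j)<\eta'$. Follow the translated segments of the $j$th polygon. There are at most $N+1$ gaps, including the first one from $\bH$ and the last one to $\cC$. Their widths add up to at most $\eta'+2N\delta=3\eta'$. Lemma~\ref{lem:tilt} bridges them with total length less than $6(3\eta'+(N+1)\delta)\le30\eta'$. The whole polygon is shorter than $D(\bH_j)+31\eta'\le D(\bH)+\eta$.
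\end{proof}

\subsection{Flux component}
We now turn open-loop polygons into one smooth field. Each polygon carries a small amount of mass to the curve, and we add up the resulting fluxes.

\begin{lemma}\label{lem:flux}
Let $\cS$ be bracket generating, $\cK$ compact, $\eta>0$, and $\mathcal O$ an open neighborhood of $\cC$. There are a smooth $\bxi_F:G\to\R^r$ and a smooth integrable $p:G\to(0,\infty)$, with $p\ge1$ on $\cK$, such that $\dv\bxi_F=p$ outside $\mathcal O$ and
\begin{equation}\label{eq:fluxnorm}
\int_G\|\bxi_F\|\,d\mu\le\int_{\cK}(D+\eta)\,d\mu+\eta .
\end{equation}
If $\bbeta$ is continuous and satisfies Proposition~\ref{prop:guide}(ii), we can also arrange that $\bbeta^\top\bxi_F>0$ on $G$.
\end{lemma}
\begin{proof}
For each $\bX\in G$, fix a polygon from $\bX$ to $\cC$. Take it shorter than $D(\bX)+\eta$ if $\bX\in\cK$, and $\bbeta$-positive if $\bbeta$ is given. Write it as $\bA(t)\bX$, $t\in[0,\ell]$, with input $\bxi(t)$ and $\bA(0)=\bI$. There is an open neighborhood $O_{\bX}$ of $\bX$ such that, for all $\bY\in O_{\bX}$, the polygon $\bA(t)\bY$ ends in $\mathcal O$ and is $\bbeta$-positive if $\bbeta$ is given. For $\bX\in\cK$, we also require $\ell<D+\eta$ on $O_{\bX}$.

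Let $\psi\ge0$ be smooth, with compact support in $O_{\bX}$. Define
\[
\psi_t(\bH)=\psi(\bA(t)^{-1}\bH),\qquad
\bw_\psi=\int_0^\ell\psi_t\,\bxi(t)\,dt .
\]
The field $\bw_\psi$ is smooth and compactly supported. Since $\psi_t(\bA(t)\bY)$ does not depend on $t$, we have $\Lop[\psi_t]\bxi(t)=-\partial_t\psi_t$ except at the switching times. Together with the left invariance of $\mu$, this gives
\begin{equation}\label{eq:tube}
\dv\bw_\psi=\psi-\psi_\ell,\qquad \int\|\bw_\psi\|\,d\mu\le\ell\int\psi\,d\mu .
\end{equation}
The function $\psi_\ell$ vanishes outside $\mathcal O$. If $\bbeta$ is given, then $\bbeta(\bH)^\top\bxi(t)>0$ whenever $\psi_t(\bH)>0$. Hence $\bbeta^\top\bw_\psi\ge0$, with strict inequality where $\psi>0$.

Choose an open $\cK'\supset\cK$ with $\int_{\cK'\setminus\cK}(D+\eta)\,d\mu<\eta/2$. Take functions $\psi^1,\dots,\psi^J$ as above, each supported in some $O_{\bX}\cap\cK'$ with $\bX\in\cK$. By a partition of unity, we can make their sum at most $1$ on $G$ and equal to $1$ on $\cK$. By \eqref{eq:tube},
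\[
\sum_{j\le J}\int\|\bw_{\psi^j}\|\,d\mu\le\int_{\cK'}(D+\eta)\,d\mu .
\]
Next take further functions $\psi^j$, $j>J$, as above, whose sets of positivity cover $G$. Multiply them by positive constants that decrease fast enough for three things to hold. The series
\[
p=\sum_j\psi^j,\qquad \bxi_F=\sum_j\bw_{\psi^j}
\]
converge with all derivatives on compact sets; $p$ is integrable; and $\sum_{j>J}\int\|\bw_{\psi^j}\|\,d\mu<\eta/2$. These $p$ and $\bxi_F$ have all the stated properties.
\end{proof}

\subsection{Convergence results}
A bounded $C^1$ feedback has a complete flow $\phi_t$. The following lemma is a quantitative form of the argument in \cite{rantzer}.

\begin{lemma}\label{lem:density}
Let $\Psi$ be a bounded $C^1$ feedback, let $\cT$ be a compact forward invariant set, and put $\Omega=G\setminus\cT$. Let $T(\bH)\in[0,\infty]$ be the time at which $\phi_t(\bH)$ enters $\cT$. Suppose that $\rho>0$ is $C^1$, that $p>0$ is continuous, and that $\dv(\rho\Psi)\ge p$ on $\Omega$. Then
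\[
\int_G Tp\,d\mu\le\int_\Omega\rho\,d\mu .
\]
\end{lemma}
\begin{proof}
Let $J_t$ be the Jacobian of $\phi_t$ with respect to $\mu$. Liouville's formula gives
\begin{equation}\label{eq:liouville}
\tfrac{d}{dt}\bigl[(\rho\circ\phi_t)J_t\bigr]=\bigl(\dv(\rho\Psi)\circ\phi_t\bigr)J_t .
\end{equation}
The backward orbit of any $\bY\in\Omega$ stays in $\Omega$. Integrating \eqref{eq:liouville} along it and using $\rho>0$, we get
\[
\rho(\bY)\ge\int_0^\infty p(\phi_{-t}(\bY))J_{-t}(\bY)\,dt .
\]
Now integrate over $\Omega$ and change variables. Since $\phi_{-t}(\Omega)=\{T>t\}$, the right side becomes $\int_0^\infty\int_{\{T>t\}}p\,d\mu\,dt=\int_GTp\,d\mu$.
\end{proof}

For $\varepsilon>0$, define the \emph{settling time}
\[
T_\varepsilon(\bH)\triangleq\inf\{t\ge0:\ D(\phi_{t'}(\bH))\le\varepsilon\ \text{for all }t'\ge t\}.
\]
No input with $\|\bxi\|\le1$, in open or closed loop, can settle in less time than $D(\bH)-\varepsilon$. We can now state the main result.

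\begin{theorem}\label{thm:main}
Let $G$ be a connected matrix Lie group of dimension $m\ge2$. Let $\cC$ be a closed embedded feasible curve of class $C^{k+1}$, $1\le k\le\infty$, as in Problem~\ref{prob}. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The curve $\cC$ is spanning.
\item Some locally Lipschitz feedback follows $\cC$ with a positive rate.
\item For all $\lambda,\varepsilon>0$ and every compact $\cK\subset G$, there is a $C^k$ feedback $\Psi:G\to\R^r$ with $\|\Psi\|\le1$ such that:
\begin{enumerate}[label=(\roman*)]
\item the set $\cN$ of initial states whose trajectories do not converge to $\cC$ is closed, invariant and of Haar measure zero;
\item $\Psi=\bxi_d$ on $\cC$, and $\Psi$ follows $\cC$ with rate $\lambda$;
\item $\int_{\cK}T_\varepsilon\,d\mu\le\int_{\cK}D\,d\mu+\varepsilon$.
\end{enumerate}
\end{enumerate}
Suppose that these hold and that $m\ge3$. Then the feedback in (c) can be chosen with
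\[
\|\Psi(\bH)\|=1\quad\text{for all }\bH\in G
\]
if and only if $r\ge3$, or $r=2$ and some homomorphism $\pi_1(G)\to\Z$ sends the class of $\cC$ to the winding number of $\bxi_d$. Otherwise, every continuous feedback on $G$ that is a positive multiple of $\bxi_d$ on $\cC$ has a zero.
\end{theorem}
\begin{proof}
Clearly (c) implies (b), and (b) implies (a) by Lemma~\ref{lem:necessary}. If a continuous feedback $\Psi$ has no zeros and is a positive multiple of $\bxi_d$ on $\cC$, then $\Psi/\|\Psi\|$ extends $\bxi_d$. By Lemma~\ref{lem:extend}, this proves the necessity in the last part.

It remains to deduce (c) from (a), with unit norm when $m\ge3$ and $\cC$ is extendable. Call this the \emph{extendable case}. By Lemma~\ref{lem:bracket}, $\cS$ is bracket generating.

\textbf{Construction.} Let $\eta=\varepsilon/(\mu(\cK)+3)$. Take $V$, $c_0$ and $\bxi_L$ from Lemma~\ref{lem:local}. In the extendable case, take $\bbeta$ from Proposition~\ref{prop:guide}. Choose $c\in(0,c_0/3)$ so small that, on $\{V\le3c\}$, we have $D\le\varepsilon$ and, in the extendable case, $\bbeta^\top\bxi_L>0$. Take $\bxi_F$ and $p$ from Lemma~\ref{lem:flux}, with $\mathcal O=\{V<c\}$.

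Next choose $a>0$, then $\kappa>0$, then $c'\in(2c,3c)$, such that
\begin{align}
4\lambda ac&\ge\max_{\{V\le3c\}}|\dv\bxi_L|,\label{eq:a}\\
2\lambda\kappa c\,e^{-3ac}&>\max_{\{V\le3c\}}|\Lop[V]\bxi_F|,\label{eq:kappa}\\
\kappa\,\mu(\{c'<V<3c\})&\le\eta .\label{eq:layer}
\end{align}
The last choice is possible because these sets have finite measure and decrease to the empty set as $c'\to3c$.

Let $\chi_F,\chi_L:[0,\infty)\to[0,1]$ be smooth. We take $\chi_F$ to vanish exactly on $[0,c]$ and to equal $1$ on $[2c,\infty)$. We take $\chi_L$ nonincreasing, equal to $1$ on $[0,c']$ and to $0$ on $[3c,\infty)$. Define
\begin{equation}\label{eq:field}
\begin{gathered}
\bF=\chi_F(V)\,\bxi_F+\kappa e^{-aV}\chi_L(V)\,\bxi_L,\\
\rho=\sqrt{\|\bF\|^2+\theta^2\chi_F(V)^2p^2},\qquad \Psi=\bF/\rho .
\end{gathered}
\end{equation}
Here $\theta=0$ in the extendable case, and $\theta=\eta/\int p\,d\mu$ otherwise.

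In the extendable case, both terms of $\bF$ have nonnegative inner product with $\bbeta$. At every point, at least one of these inner products is positive. So $\bF$ has no zeros, and $\|\Psi\|=1$. In the other case, $\bF\ne\mathbf0$ on $\{V\le c\}$, and $\theta\chi_F(V)p>0$ elsewhere. Thus, in both cases, $\rho$ is positive, $\rho$ and $\Psi$ are $C^k$, and $\|\Psi\|\le1$.

\textbf{Statement (ii).} On $\{V\le c\}$ we have $\Psi=\bxi_L$. The claim follows from Lemma~\ref{lem:local}.

\textbf{Statement (i).} Let $\cT=\{V\le c'\}$ and $\Omega=G\setminus\cT$. On the compact set $\{c\le V\le c'\}$, \eqref{eq:local} and \eqref{eq:kappa} give
\[
\Lop[V]\bF\le|\Lop[V]\bxi_F|-2\lambda\kappa c\,e^{-3ac}<0 .
\]
Hence $\cT$ is forward invariant. Every trajectory in $\cT$ enters $\{V<c\}$ and converges to $\cC$.

On $\Omega$ we have $\chi_F(V)=1$ and $\dv\bxi_F=p$. Where $V>3c$, this gives $\dv\bF=p$. Where $c'<V\le3c$,
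\begin{align*}
\dv\bF=p&+\kappa e^{-aV}\chi_L(V)\bigl(\dv\bxi_L-a\Lop[V]\bxi_L\bigr)\\
&+\kappa e^{-aV}\chi_L'(V)\Lop[V]\bxi_L .
\end{align*}
The second term is nonnegative by \eqref{eq:a}, since $-a\Lop[V]\bxi_L\ge4\lambda ac$ there. The third is nonnegative because $\chi_L'\le0$. So $\dv(\rho\Psi)\ge p$ on $\Omega$.

By Lemma~\ref{lem:density}, \eqref{eq:fluxnorm} and \eqref{eq:layer},
\begin{equation}\label{eq:time}
\begin{aligned}
\int_GTp\,d\mu&\le\int_\Omega\rho\,d\mu\le\int_G\|\bxi_F\|\,d\mu+2\eta\\
&\le\int_{\cK}D\,d\mu+\varepsilon .
\end{aligned}
\end{equation}
Since $p>0$ everywhere, $T$ is finite almost everywhere on $G$. Finally, $\cN=\{T=\infty\}$ is the complement of the open invariant set $\bigcup_{t\ge0}\phi_{-t}(\{V<c\})$.

\textbf{Statement (iii).} Since $D\le\varepsilon$ on the forward invariant set $\cT$, we have $T_\varepsilon\le T$. Now use \eqref{eq:time} and the fact that $p\ge1$ on $\cK$.
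\end{proof}

\begin{remark}
The set $\cN$ is nowhere dense. By \ref{F1}, a single arbitrarily short maneuver therefore leaves it, and the closed loop never returns to it. This replaces the escape policy of \cite{bartelt}. In general $\cN$ cannot be empty. If it were, $\cC$ would be globally asymptotically stable, and $G$ would have the homotopy type of a circle \cite{wilson,yaoTop}. This is false for $\R^m$, $\mathrm{SO}(3)$ and $\mathrm{SE}(3)$.
\end{remark}

On compact groups, the conclusion is quantitative and robust.

\begin{corollary}
Let $G$ be compact and $\cC$ spanning, and let $\Psi$ be the feedback \eqref{eq:field}. Then $\mu(\{T_\varepsilon>t\})$ decays exponentially in $t$, and $\cN$ has upper box dimension less than $m$. Moreover, under any feedback sufficiently close to $\Psi$ in the $C^1$ norm, almost every trajectory eventually stays in $\{D\le\varepsilon\}$.
\end{corollary}
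\begin{proof}
With $\nu=\min p/\max\rho>0$, we have $\dv(\rho\Psi)\ge\nu\rho$ on $\Omega$. By \eqref{eq:liouville}, $(\rho\circ\phi_t)J_t\ge e^{\nu t}\rho$ on $\{T>t\}$. Hence
\[
\int_{\{T>t\}}\rho\,d\mu\le e^{-\nu t}\int_\Omega\rho\,d\mu,
\]
which proves the first claim.

The compact invariant set $\cN$ lies at a distance $d_0>0$ from $\cT$. For some $\Lambda>0$, the map $\phi_t$ is $e^{\Lambda t}$-Lipschitz for all $t\ge0$. So the open $d_0e^{-\Lambda t}$-neighborhood of $\cN$ is contained in $\{T>t\}$. The $h$-neighborhood of $\cN$ thus has measure $O(h^{\nu/\Lambda})$, and the dimension is at most $m-\nu/\Lambda$.

Finally, a feedback $\Psi'$ that is $C^1$-close to $\Psi$ satisfies $\Lop[V]\Psi'<0$ on $\{V=c'\}$ and $\dv(\rho\Psi')\ge p/2$ on $\Omega$. Lemma~\ref{lem:density} then applies to $\Psi'$.
\end{proof}

\subsection{Particular case of full actuation}
When $r=m$, each $\bB(s)$ is invertible, so every curve is spanning. In the setting of \cite{bartelt}, Theorem~\ref{thm:main} therefore reads as follows.

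\begin{corollary}
Let \eqref{eq:sys} be fully actuated, on a connected matrix Lie group of dimension $m\ge3$. For every closed embedded curve of class $C^{k+1}$, $k\ge1$, there is a $C^k$ static feedback of unit norm everywhere that satisfies (i)--(iii) of Theorem~\ref{thm:main}(c). For $m=2$, the same holds with $\|\Psi\|\le1$.
\end{corollary}

No distance function has to be supplied. The corollary covers $\mathrm{SO}(3)$ and $\mathrm{SE}(3)$, and also groups such as $\mathrm{SL}(2,\R)$. The exponential map of the latter is not surjective, so the logarithmic distance of \cite{bartelt} is not available there. The restriction $m\ge3$ cannot be dropped from the unit norm statement, since a periodic orbit in the plane always surrounds an equilibrium.

\section{Underactuated Examples}\label{sec:examples}

Vehicles are usually actuated in the body frame, $\dot\bH=\bH\cS(\bxi)$. The inverse $\bH^{-1}$ then obeys \eqref{eq:sys} with $-\cS$ in place of $\cS$. So Theorem~\ref{thm:main} applies, with the right Haar measure. The spanning condition asks that the spaces $\Ad_{\bH_d(s)}\cS(\R^r)$ span $\fg$.

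\subsection{A vehicle without lateral thrust}
On $\mathrm{SE}(3)$, let the inputs be the forward speed and the three angular rates, so that $m=6$ and $r=4$. Every feasible curve whose position $\mathbf x(s)$ is not constant is spanning.

Indeed, $\Ad_{\bH_d(s)}\cS(\R^4)$ consists of the infinitesimal rotations about $\mathbf x(s)$, the translations along the heading, and their sums. Differences of rotations about two distinct positions give all translations orthogonal to the line through them. If the positions are not collinear, this yields all translations. If they are collinear, the heading supplies the missing direction wherever $\mathbf x'\ne\mathbf0$. Translations and rotations about one point span $\mathfrak{se}(3)$.

Each such closed embedded $C^2$ curve is therefore followed almost globally by a static feedback of unit norm. The norm includes the angular rates, and away from the curve the feedback may command reverse motion.

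\subsection{Two inputs in dimension three}
Let $m=3$ and $r=2$, and let $\cS$ be bracket generating. Then every feasible curve is spanning. Otherwise, the plane $\Ad_{\bH_d(s)^{-1}}\cS(\R^2)$ would be independent of $s$. Differentiating would give $[\cS(\bxi_d),\cS(\R^2)]\subset\cS(\R^2)$, so $\cS(\R^2)$ would be a subalgebra.

For the unicycle on $\mathrm{SE}(2)$, a curve driven at positive forward speed has $\bxi_d$ in an open half-plane. Its winding number is zero, and a unit norm feedback exists.

The winding obstruction does occur. Let $\bE_1,\bE_2,\bE_3$ be the standard basis of $\mathfrak{so}(3)$, let $\cS(\bv)=v_1\bE_1+v_2\bE_2$ in \eqref{eq:sys}, and consider
\[
t\mapsto\exp(t\bE_3)\exp\bigl(t(\sqrt3\,\bE_1-\bE_3)\bigr),\qquad t\in\R/2\pi\Z .
\]
This curve is embedded, because nontrivial rotations about different axes are different. Its input is $\sqrt3(\cos t,\sin t)$, which has winding number one, while $\pi_1(\mathrm{SO}(3))$ is finite. So a smooth feedback follows this curve almost globally, but every continuous feedback that traverses it vanishes somewhere.

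\section{Conclusion}\label{sec:conclusion}

For closed embedded feasible $C^2$ curves on connected matrix Lie groups, one spanning condition characterizes exponential path following by locally Lipschitz feedback. The same condition gives almost global convergence under a $C^1$ static feedback, with nearly minimal mean settling time on a given compact set. In dimension at least three, singular points can be removed altogether, unless there are only two inputs and a winding number prevents it.

The result is an existence theorem, and we report no experiments. The proof gives no bound on the derivatives of the field, which may be large near the tilted segments. Controlling them, and computing the flux component efficiently on $\mathrm{SE}(3)$, are natural next steps. It also remains to determine which non-spanning curves can be followed at a slower than exponential rate.

\end{document}
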